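# LIMIT DISTRIBUTION OF THE UNIFORM ERROR OF THE NONPARAMETRIC MAXIMUM LIKELIHOOD ESTIMATOR FOR CURRENT STATUS DATA WITH COMPETING RISKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For current status data with competing risks, the nonparametric maximum likelihood estimator (MLE) of the sub-distribution functions is known to have uniform error $O_P(n^{-1/3}\log^{1/3}n)$ on intervals $[0,\gamma]$. We find the limit distribution of this error. Under two-sided bounds on the densities, the error is within $O_P(n^{-1/3}\log^{-2/3}n)$ of a deterministic sequence of exact order $n^{-1/3}\log^{1/3}n$. If the densities are also continuous, the normalized errors of the components and of their sum converge jointly to independent Gumbel variables. As an application we obtain bootstrap confidence bands with asymptotically exact simultaneous coverage.

## 1. Introduction

Let $X\ge 0$ be a failure time and $Y\in\{1,\dots,K\}$ its cause. A subject is inspected once, at a time $T>0$ independent of $(X,Y)$. We record $T$ and the indicators $\Delta^k=1\{X\le T,Y=k\}$, $k\le K$, and $\Delta^{K+1}=1\{X>T\}$. From $n$ independent records one estimates $F_0=(F_{01},\dots,F_{0K})$, where $F_{0k}(t)=\Pr(X\le t,Y=k)$. The distribution function $G$ of $T$ is assumed continuous.

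For $K=1$ the MLE is the slope of a convex minorant; see Groeneboom and Wellner [5]. Durot, Kulikov and Lopuhaä [1] proved a Gumbel law for the uniform error of scalar estimators of this type. Their proof writes the inverse of the estimator as an argmax and uses exact tail asymptotics for Brownian motion with parabolic drift [2, 6].

For $K\ge2$, Groeneboom, Maathuis and Wellner [3, 4] obtained the global and local rate $n^{-1/3}$ and the pointwise limit distribution. The limit is a system of convex minorants, each defined through the others, and the tools of [1] are not available for it. Malov [9] obtained the uniform rate $O_P(n^{-1/3}\log^{1/3}n)$. To our knowledge, no limit law for the uniform error has been given when $K\ge2$.

Here we prove such a law for every $K$. Instead of computing tail probabilities exactly, we compare them at neighbouring levels by a change of variables which moves the values of the estimator and keeps its jump points.

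Section 2 recalls the characterization of the MLE, and Section 3 states the results. They are proved in Section 4, apart from a bound on the number of jumps, which is in the Appendix.

## 2. The maximum likelihood estimate

For $v\in\mathbb R^K$ put $v_+=\sum_{k\le K}v_k$ and $v_{K+1}=1-v_+$. Vectors are compared coordinatewise. For a sequence $(v_i)$ of vectors, $\nabla v_i=v_i-v_{i-1}$. A *run* of a coordinate is a maximal interval of indices on which that coordinate is constant.

Let $\delta_i\in\{0,1\}^K$ be the indicator vector attached to the order statistic $T_{(i)}$. The vectors $x_i=\widehat F_n(T_{(i)})$ maximize
$$\sum_{i=1}^n\sum_{k=1}^{K+1}\delta_{ik}\log x_{ik}\quad\text{subject to}\quad 0=x_0\le x_1\le\dots\le x_n,\quad x_{n+}\le1. \tag{2.1}$$
As in [9], $\widehat F_{nk}$ is a right-continuous step function that jumps only at points $T_{(i)}$ with $\delta_{ik}=1$.

The Kuhn–Tucker conditions (cf. [3, Section 2]) provide $\lambda\ge0$ with $\lambda x_{n,K+1}=0$ and the following property. If $\rho_i=\delta_{i,K+1}/x_{i,K+1}+\lambda1\{i=n\}$, with $0/0=0$, then
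$$\sum_{i\ge j}(\delta_{ik}/x_{ik}-\rho_i)\le0,\quad\text{with equality if }\nabla x_{jk}>0 .$$
Put $L_j=\sum_{i\le j}(\delta_i-\rho_ix_i)$. Multiplying these relations on each run by the value of the run gives
$$L\ge0,\qquad L=0\text{ at both endpoints},\qquad L_{ik}(x_{i+1,k}-x_{ik})=0. \tag{2.2}$$
Since $\rho_ix_{i,K+1}=\delta_{i,K+1}$, we also have
$$\nabla L_{i+}=1-\rho_i,\qquad \delta_i-x_i=\nabla L_i-x_i\nabla L_{i+}. \tag{2.3}$$

## 3. The limit distribution of the uniform error

Let $\mathcal K=\{1,\dots,K+1\}$ if $K\ge2$, and $\mathcal K=\{1\}$ if $K=1$. Define
$$M_{nk}=\sup_{0\le t\le\gamma}|\widehat F_{nk}(t)-F_{0k}(t)|,\quad k\in\mathcal K,\qquad a_n=n^{-1/3}\log^{1/3}n .$$
Thus $M_{n,K+1}$ is the error for the overall distribution function $F_{0+}$.

Theorem 3.1 of [9] states that $M_{nk}=O_P(a_n)$ when $F_{0+}(\gamma)<F_{0+}(\infty)$ and the densities $dF_{0k}/dG$ are bounded above and away from zero on $(0,\gamma]$. We impose these bounds on a slightly longer interval. The proof in [9] also uses a two-sided neighbourhood of $\gamma$.

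**(A)** There are $\gamma'>\gamma$ and $\varepsilon\in(0,1)$ such that $0<G(\gamma)<G(\gamma')$, $F_{0+}(\gamma')<1$, and $F_0=\theta\circ G$ on $[0,\gamma']$, where $\theta(t)=\int_0^tf(s)\,ds$ and $\varepsilon\le f_k\le1/\varepsilon$ for $k\le K$.

**(B)** The function $f$ is continuous on $[0,G(\gamma')]$.

Let $\Sigma(t)=\operatorname{diag}\theta(t)-\theta(t)\theta(t)^\top$. Let $c^k$ be the $k$th unit vector for $k\le K$, and $c^{K+1}=(1,\dots,1)$. For $c\in\mathcal C=\{\pm c^k:k\in\mathcal K\}$ put
$$I_c(t)=\inf\Big\{\tfrac12\int_{\mathbb R}v(s)^\top\Sigma(t)^{-1}v(s)\,ds:\ s\mapsto sf(t)+v(s)\text{ is nondecreasing},\ c\cdot v(0)\ge1\Big\}.$$
Finally, let $b_{nk}=\inf\{b:\Pr(M_{nk}\le b)\ge \mathrm e^{-1}\}$.

**Theorem 3.1.** *(i) Under (A), for each $k\in\mathcal K$ we have $b_{nk}\asymp a_n$ and*
$$M_{nk}=b_{nk}+O_P(n^{-1/3}\log^{-2/3}n).$$

*(ii) Under (A) and (B), for all real $s_k$,*
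$$\Pr\Big(\log n\,\Big(\frac{M_{nk}}{b_{nk}}-1\Big)\le s_k\ \text{ for all }k\in\mathcal K\Big)\longrightarrow\prod_{k\in\mathcal K}\exp(-\mathrm e^{-s_k}).$$
*Moreover, $b_{nk}/a_n\to\big(3\inf_{0<t\le G(\gamma)}I_{c^k}(t)\big)^{-1/3}$.*

**Remark 3.1.** For $K=1$ we have $I_{c^1}=1/\{6f\theta(1-\theta)\}$, and the normalization agrees with [1, Theorem 2.2]. That theorem concerns a weighted norm and Hölder derivatives, and its centering is explicit. We do not obtain an expansion of $b_{nk}$ beyond the first term. The next result shows that none is needed for inference.

Let $P_i^*$, $0\le i\le n$, interpolate $i\mapsto x_i$ linearly, with nodes at the multiples of $\lceil n^{5/6}\rceil$ and at $n$. Given the data, draw independent multinomial indicators $\delta_i^*$ with means $P_i^*$, and compute the maximizer $x^*$ of (2.1) from them. Let $q_{nk}(\alpha)$ be the conditional $\alpha$-quantile of $\max_{i:T_{(i)}\le\gamma}|x^*_{ik}-P^*_{ik}|$.

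**Corollary 3.1.** *Let (A) hold with $f$ Hölder continuous of some order $\sigma\in(0,1]$. Then for all $\alpha_k\in(0,1)$,*
$$\Pr\big(|\widehat F_{nk}(t)-F_{0k}(t)|\le q_{nk}(\alpha_k)\ \text{ for all }t\in[0,\gamma],\ k\in\mathcal K\big)\longrightarrow\prod_{k\in\mathcal K}\alpha_k .$$

**Remark 3.2.** Sen and Xu [11] justified resampling from a smoothed estimator for pointwise inference with $K=1$. Its use for bands was suggested in [1, Section 2.3].

## 4. Proofs

Condition (A) is assumed throughout. The letters $C,\kappa$ denote positive constants independent of $n$, and $n$ is large. Put
$$N=\lceil na_n\rceil,\qquad a=N/n,\qquad \ell=Na^2\sim\log n,\qquad R=\lceil\ell^4\rceil,\qquad \theta_i=\theta(i/n).$$
Fix $g=G(\gamma)<g_1<g_2<g_3<G(\gamma')$ and $\beta\in(0,1/6)$.

To cover the bootstrap as well, we work in a slightly wider setting. A *design* consists of vectors $0=P_0\le P_1\le\dots\le P_n$ with $P_{n+}\le1$ and an integer $\nu$, all possibly random. Given the design, the $\delta_i$ are independent multinomial indicators with means $P_i$, and $x$ maximizes (2.1). The design is *regular* if, with probability tending to one,
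$$|\nu-gn|\le N,\qquad |(P_j-\theta_j)-(P_i-\theta_i)|\le n^{-\beta}\Big(a+\frac{|j-i|}n\Big)\quad(0\le i,j\le g_3n). \tag{4.1}$$
Put $Z_c=a^{-1}\max_{i\le\nu}c\cdot(x_i-P_i)$.

The observed data correspond to $P_i=F_0(T_{(i)})$ and $\nu=\#\{i:T_i\le\gamma\}$. Since $\max_i|G(T_{(i)})-i/n|=O_P(n^{-1/2})$, this design is regular and
$$M_{nk}/a=\max(Z_{c^k},Z_{-c^k})+o_P(1/\ell). \tag{4.2}$$

The first lemma is a finite-sample counterpart of [4, Proposition 2.5 and Corollary 2.6].

**Lemma 4.1.** *On an interval of indices, let $x$ be nondecreasing and let $L$ satisfy (2.2). Suppose that $y_i-x_i=\nabla L_i-w_i\nabla L_{i+}$, where $w_{ik}\ge0$ is constant on each run of $x_{\cdot k}$. Then for every $j$ and $v\in\mathbb R^K$,*
$$(1-w_{j+})L_{j+}\le D(j,v):=\sum_{k=1}^K\max\Big\{\max_{l\le j}\sum_{l<i\le j}(y_{ik}-v_k),\ \max_{r\ge j}\sum_{j<i\le r}(v_k-y_{ik})\Big\}.$$

*Proof.* Let $(l,r]$ be the run of $x_{\cdot k}$ containing $j$. The sequence $L_{ik}-w_{jk}L_{i+}$ is nonpositive at $i=l$ and $i=r$, and its increments in between are $y_{ik}-x_{jk}$. Hence
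$$L_{jk}-w_{jk}L_{j+}\le\min\Big\{\sum_{l<i\le j}(y_{ik}-x_{jk}),\ \sum_{j<i\le r}(x_{jk}-y_{ik})\Big\}.$$
Use the first sum if $x_{jk}\ge v_k$ and the second otherwise, and add over $k$. ∎

**Lemma 4.2.** *There is $C$ such that for every regular design and every fixed $\eta>0$ with $2\eta^3<g$, with probability tending to one,*
$$\max_{i\le g_1n}L_{i+}\le CNa,\qquad\max_{i\le g_1n}|x_i-P_i|\le Ca,\qquad \max_{i\le\eta^3n}|x_i-P_i|\le C\eta a .$$

*Proof.* Condition on a design satisfying (4.1). By Bernstein's inequality and a union bound, with probability tending to one all intervals $(l,r]$ satisfy
$$\Big|\sum_{l<i\le r}(\delta_i-P_i)\Big|\le C\big(Na\sqrt{sP_{r+}}+\ell\big),\qquad s=(r-l)/N .$$
If one endpoint of the interval is $j\le g_2n$, then
$$\sum_{l<i\le r}|P_{ik}-P_{jk}|\ge Na(\kappa s^2-o(1)).$$
For $r\le g_3n$ this follows from (4.1). For larger $r$ the sum is at least $\kappa n\ge\kappa Nas^2$.

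Apply Lemma 4.1 with $y=\delta$ and $w=x$. Only intervals with $s\le C$ contribute to $D(j,P_j)$, and for these $P_{r+}\le C\eta^3$ if $j\le2\eta^3n$. Maximizing over $s$ gives
$$x_{j,K+1}L_{j+}\le CNa\quad(j\le g_2n),\qquad x_{j,K+1}L_{j+}\le C\eta^2Na\quad(j\le2\eta^3n). \tag{4.3}$$
For $j=\lfloor g_2n\rfloor$, (2.3) yields
$$\kappa n\le\sum_{j<i\le g_3n}\delta_{i,K+1}\le x_{j,K+1}\sum_{j<i\le g_3n}\rho_i\le x_{j,K+1}(n+L_{j+})\le nx_{j,K+1}+CNa .$$
So $x_{i,K+1}\ge\kappa/2$ for all $i\le g_2n$, and the factor $x_{j,K+1}$ may be removed from (4.3).

Now let $j\le\eta^3n$ and $m=\lceil\eta N\rceil$. With sums over $(j,j+m]$,
$$x_{jk}\sum\rho_i\le\sum\rho_ix_{ik}=mP_{jk}+O(\eta^2Na),\qquad\sum\rho_i=m+O(\eta^2Na).$$
Thus $x_{jk}-P_{jk}\le C\eta a$. The lower bound follows in the same way from $(j-m,j]$, or from $P_{jk}\le C\eta a$ if $j<m$. For $j\le g_1n$, repeat this argument with $\eta$ replaced by $1$. ∎

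We next introduce a Gaussian model. Fix $g_0\in(0,g)$. A *block* is an interval of integers $B=(l,l+R^2N]\subset(g_0n,g_1n]$. For $q=1,\dots,4$, let $B^q$ be $B$ with $qRN$ indices removed at each end. Put $\pi=\theta_l$, $\Sigma=\Sigma(l/n)$ and $A=\Sigma^{-1}$. For sequences in $(\mathbb R^K)^B$ define
$$\langle v,w\rangle=\frac1N\sum_{i\in B}v_i^\top Aw_i,\qquad \mathcal E(v,W)=\tfrac12\|v1_W\|^2,\qquad W_j^S=\{i:|i-j|\le SN\}.$$

Let $\xi_i$, $i\in B$, be independent centred normal vectors with covariance $\Sigma$. Let $\Pi$ be the projection, in the norm $\|\cdot\|$, onto the cone of nondecreasing sequences. Set
$$\vartheta_i=\theta_i/a,\qquad\zeta=\xi/a,\qquad y=\vartheta+\zeta,\qquad z=\Pi y,\qquad h=z-\vartheta,$$
$$Z_{B,c}=\max_{i\in B^3}c\cdot h_i,\qquad p_{B,c}(u)=\Pr(Z_{B,c}>u).$$
Then $\varepsilon/N\le\nabla\vartheta_{ik}\le1/(\varepsilon N)$, and $\zeta$ has density proportional to $\exp(-\ell\|\zeta\|^2/2)$. By Gaussian concentration [8], a $1$-Lipschitz function of $\zeta$ exceeds its median by $t$ with probability at most $\exp(-\ell t^2/2)$.

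A nondecreasing $z$ equals $\Pi y$ if and only if $\widetilde L_{jk}=\pi_k\sum_{l<i\le j}(A(y_i-z_i))_k$ satisfies (2.2) with $z$ in place of $x$. By the form of $\Sigma$,
$$y_i-z_i=\nabla\widetilde L_i-\pi\nabla\widetilde L_{i+}. \tag{4.4}$$

We also use a standard property of projections onto polyhedral cones (cf. [10]). Up to a null set, the space is a finite union of disjoint open polyhedra, which we call *cells*. On each cell the runs of $z$ are fixed, and $\Pi$ is the orthogonal projection $Q$ onto the sequences that are constant on these runs. In particular, $c\cdot z_i$ is a nonzero linear function of $y$ on each cell, so $p_{B,c}$ is continuous.

All statements about blocks are uniform in $B$ and in levels $u,u'$ from a fixed compact subset of $(0,\infty)$. Constants may depend on $g_0$ and on this set.

**Lemma 4.3.** *(a) For each $\omega>0$ there is $C_\omega$ such that, with probability at least $1-n^{-\omega}$, $\widetilde L_{i+}\le C_\omega N$ on $B$ and $|h_i|\le C_\omega$ on $B^1$.*

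*(b) Fix $\eta>0$. Uniformly over deterministic $\mu$ with all $\nabla\mu_{ik}\ge\eta/N$ and over intervals $W\subset B$ of length at most $N$, we have $N^{-1}\sum_{i\in W}(\Pi(\mu+\zeta)-\mu)_i\to0$ in probability.*

*(c) For fixed $S$ and bounded $E\ge0$,*
$$\Pr\Big(\max_{j,j'\in B^3}\mathcal E(h,W_j^S\cup W_{j'}^S)\ge E\Big)\le n^{-E+o(1)}.$$

*Proof.* (a) With the stated probability, the sum of $\zeta$ over every interval of length $sN$ has norm at most $C_\omega N\sqrt s$. Lemma 4.1 with $w=\pi$ and $v=\vartheta_j$ then bounds $\widetilde L_{j+}$. By (4.4), averages of $h$ over $N$ consecutive indices are bounded. Monotonicity of $z$ now bounds $h$ on $B^1$.

(b) Fix $j$. By Kolmogorov's inequality on dyadic ranges of $s$, the sums of $\zeta$ over intervals of length $sN$ with endpoint $j$ are $o_P(1)N(1+s)$, simultaneously in $s$. For $y=\mu+\zeta$ this gives
$$D(j,\mu_j)\le KN\sup_{s\ge0}\{o_P(1)(1+s)-\eta s^2/2\}=o_P(N).$$
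Apply Lemma 4.1 at both endpoints of $W$ and sum (4.4).

(c) Let $W$ be the union of two given windows. By (b) and monotonicity, $\max_W|h_i|\to0$ in probability. So the $1$-Lipschitz function $\|h1_W\|$ has median $o(1)$, and concentration gives the bound for this $W$. All the unions in question are contained in $O(R^4)$ unions of the same form with $S+1$ in place of $S$. ∎

Call $v$ *admissible* if $\vartheta+v$ is nondecreasing, and put
$$J_{B,c}(u)=\min\big\{\tfrac12\|v\|^2:\ v\text{ admissible},\ \max_{j\in B^3}c\cdot v_j\ge u\big\}.$$
We drop the subscripts of $J$ and $p$ when they are clear.

**Lemma 4.4.** *(a) We have $\kappa u^3\le J(u)\le Cu^3$, with constants not depending on the compact set of levels. The function $J(u)/u^2$ is nondecreasing, and $J$ is Lipschitz on compact sets, uniformly in $n$ and $B$.*

*(b) Fix $S\ge1$ and $C_0$. Let $j\in B^3$, and let $v$ be admissible with $c\cdot v_j\ge u$ and $|v_i|\le C_0$ on $W_j^S$. Then $\mathcal E(v,W_j^1)\ge\kappa$ and $\mathcal E(v,W_j^S)\ge J(u)-C/S$, with $\kappa,C$ independent of $S$.*

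*(c) We have $p(u)=n^{-J(u)+o(1)}$.*

*(d) Under (B), $I_c=I_{-c}$ is positive and continuous on $[g_0,g_1]$, and $J_{B,c}(u)=u^3I_c(l/n)+o(1)$.*

*Proof.* (a) The coordinates of $c$ have one sign. So an admissible $v$ with $c\cdot v_j\ge u$ satisfies
$$c\cdot v_i\ge u-C|i-j|/N\quad\text{for all $i$ on one side of $j$}. \tag{4.5}$$
This gives the lower bound in (a) and the first claim of (b). It also shows that admissible sequences of bounded norm are bounded on $B^1$.

The admissible tent $c|c|^{-2}(u-\kappa|i-j|/N)_+$ gives the upper bound. Admissible sequences form a convex set containing $0$, so $J(tu)\le t^2J(u)$ for $t\le1$. Mixing a minimizer with the tent of height $u+1$ at the same $j$ gives $J(u+t)\le J(u)+Ct$ for $0\le t\le1$.

(b) Let $C_1=2C_0/\varepsilon$. We may assume $S\ge2C_1$. Put
$$v_i^\sharp=(1-C_1/S)\,\chi_iv_i,\qquad \chi_i=\big(1-|i-j|/(SN)\big)_+ . \tag{4.6}$$
Since $\nabla(\chi v)\ge-(1+C_1/(2S))\nabla\vartheta$, we have
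$$\nabla(\vartheta+v^\sharp)\ge\frac{C_1}{2S}\nabla\vartheta .$$
Therefore $\mathcal E(v,W_j^S)\ge\frac12\|v^\sharp\|^2\ge J((1-C_1/S)u)$, and (a) completes the proof.

(c) The upper bound follows from (b) and Lemma 4.3(a),(c), because $S$ is arbitrary.

For the lower bound, fix $\eta\in(0,1)$ and take a minimizer $v$ for $J(u+\eta)$, with $c\cdot v_j\ge u+\eta$. Choose $m=\pm\lceil N/S\rceil$ so that all indices within $|m|$ of $j+m$ lie in $B^3$. Apply (4.6), centred at $j+m$, to the sequence $v_{i-m}+\vartheta_{i-m}-\vartheta_i$. The result satisfies $\|v^\sharp\|\le\|v\|+C/\sqrt S$. By (4.5), $c\cdot v_i^\sharp\ge u+\eta-C/S$ on $|m|$ consecutive indices of $B^3$.

Fix a large $S$. If $y=\vartheta+v^\sharp+\zeta$, then Lemma 4.3(b) shows that $Z_{B,c}>u$ with probability tending to one. The density of the original law of $y$ with respect to this shifted law is
$$\exp\{-\ell\|v^\sharp\|^2/2-\ell\langle\zeta,v^\sharp\rangle\}=\exp\{-\ell\|v^\sharp\|^2/2+O_P(\sqrt\ell)\}.$$
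Hence $p(u)\ge n^{-\|v^\sharp\|^2/2+o(1)}$. Let $S\to\infty$ and then $\eta\to0$.

(d) The substitution $-v(-s)$ gives $I_c=I_{-c}$. The substitution $uv(s/u)$ shows that the infimum with constraint $c\cdot v(0)\ge u$ is $u^3I_c(t)$. Consider any sequence of blocks and levels with $l/n\to t$ and $u_n\to u$.

Let $v^n$ be minimizers for $J(u_n)$, with the constraint met at $j_n$. By (B), $\vartheta_{j_n+\lfloor sN\rfloor}-\vartheta_{j_n}\to sf(t)$. By Helly's theorem, every subsequence has a further subsequence along which $v^n_{j_n+\lfloor sN\rfloor}$ converges for all $s$. Fatou's lemma gives $\liminf J(u_n)\ge u^3I_c(t)$.

Conversely, let $v$ be a competitor at level $u+\eta$ with finite integral. It is bounded, by the argument for (4.5). With $j$ the middle of $B$ and $s_i=(i-j)/N$, apply (b) to the admissible sequence $s_if(t)+v(s_i)-\vartheta_i+\vartheta_j$. Convergence of Riemann sums gives
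$$\limsup J(u_n)\le\tfrac12\int v^\top\Sigma(t)^{-1}v+C/S .$$
Thus $J(u_n)\to u^3I_c(t)$. Convergence along all such sequences implies that the limit is continuous and the convergence uniform. Positivity follows from (a). ∎

Part (c) determines $p$ only up to a factor $n^{o(1)}$. The next lemma, which is the main step, determines its ratios up to $1+o(1)$.

**Lemma 4.5.** *The following hold uniformly for bounded $\tau$.*

*(a) If $\tau\ge0$, then $p(u-\tau/\ell)\ge p(u)\exp\{2\tau J(u)/u+o(1)\}$.*

*(b) Under (B), $p(u+\tau/\ell)=p(u)\exp\{-3\tau J(u)/u+o(1)\}$.*

*(c) For distinct $c,c'\in\mathcal C$, $\Pr(Z_{B,c}>u,\ Z_{B,c'}>u')=o\big(p_{B,c}(u)+p_{B,c'}(u')\big)$.*

*Proof.* Fix $\omega$ exceeding all relevant values of $J$ by at least $1$. Let $V$ be a large constant and $S=V^3$. The constants $C,\kappa$ below do not depend on $V$.

For $E\le J_c(u)$, let $\mathcal G(E)$ be the event on which:

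- $|h_i|\le C_\omega$ on $B^1$;
- each window $W_j^S$, $j\in B^3$, contains at most $C_\omega\ell$ runs of $z$;
- $\mathcal E(h,W_j^S\cup W_{j'}^S)\le E+V^{-3}$ for all $j,j'\in B^3$.

By Lemmas 4.3 and A.1,
$$1-\Pr(\mathcal G(E))\le n^{-E-V^{-3}+o(1)}. \tag{4.7}$$
Call two indices *close* if they differ by at most $\varepsilon VN/2$.

*Step 1: large values are close to each other.* On $\mathcal G(E)$, let $j,j'\in B^3$ satisfy $c\cdot h_j>u$ and $c'\cdot h_{j'}\ge u'/2$, where $c'=c$ is allowed. Then $j$ and $j'$ are close. Otherwise $W_j^{\varepsilon V/4}$ and $W_{j'}^1$ are disjoint, and by Lemma 4.4(b) the value of $\mathcal E$ on their union is at least $J_c(u)-C/V+\kappa$. This is impossible for large $V$.

*Step 2: a perturbation that preserves the runs.* Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. For $j\in B^3$ and a fixed $e\in\mathbb R^K$, define
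$$\phi_{ik}=e_k\,\psi\big((z_{ik}-\vartheta_{jk})/V\big).$$
For $|t|\le1$ and large $V$, each coordinate of $z+t\phi$ is a strictly increasing function of the same coordinate of $z$. So $z+t\phi$ is nondecreasing and has the same runs as $z$. The characterization of $\Pi$ gives
$$\Pi(y+t\phi)=z+t\phi,\qquad\langle y-z,\phi\rangle=0 . \tag{4.8}$$
On $\mathcal G(E)$ we have $\phi_i=e$ for $i$ close to $j$, and $\phi_i=0$ for $|i-j|>3VN/\varepsilon$. In particular $\|\phi\|^2\le CV$.

Suppose also that $c\cdot h_i>u$ for some $i\in B^3$ close to $j$. For $t=\pm V^{-2}$, Lemma 4.4(b) gives
$$J_c(u+t\,c\cdot e)-C/S\le\mathcal E(h+t\phi,W_i^S)\le J_c(u)+V^{-3}+t\langle h,\phi\rangle+CVt^2 .$$
Hence
$$t\langle h,\phi\rangle\ge J_c(u+t\,c\cdot e)-J_c(u)-CV^{-3},\qquad t=\pm V^{-2}. \tag{4.9}$$
If $c\cdot e=1$, then (4.9) with $t>0$ and the monotonicity of $J_c(u)/u^2$ imply
$$\langle h,\phi\rangle\ge2J_c(u)/u-C/V. \tag{4.10}$$
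Under (B), using both signs of $t$ and Lemma 4.4(d), we get
$$|\langle h,\phi\rangle-3J_c(u)/u|\le C/V+o(1). \tag{4.11}$$

*Step 3: change of variables.* Take $E=J_c(u)$, $e=c/|c|^2$ and $t=\tau/\ell$, with $\tau$ of either sign. Let $\mathcal A_j$ be the part of $\mathcal G(E)\cap\{Z_{B,c}>u\}$ on which $j$ is the first maximizer of $c\cdot h_i$ over $B^3$. By (4.7) and Lemma 4.4(c),
$$\sum_j\Pr(\mathcal A_j)=(1-o(1))\,p(u).$$

Let $\Theta_j(y)=y+t\phi$. By (4.8), this map preserves $y-z$ and transforms $z$ injectively, so it is injective.

On $\mathcal A_j$ it adds exactly $t$ to $c\cdot h_i$ at all indices close to $j$. By Step 1, at the other indices of $B^3$ the new values are at most $u/2+o(1)$. Thus on $\Theta_j(\mathcal A_j)$ the first maximizer is still $j$, and $Z_{B,c}>u+t$. In particular, the sets $\Theta_j(\mathcal A_j)$ are disjoint.

On a cell, use $y-Qy$ and the values of the runs as linear coordinates. In them the derivative of $\Theta_j$ is diagonal. Its determinant is the product, over the runs of all coordinates, of the factors
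$$1+te_kV^{-1}\psi'\big((z_{ik}-\vartheta_{jk})/V\big).$$
On $\mathcal A_j$ only runs contained in $W_j^S$ give a factor different from $1$. There are at most $C_\omega\ell$ of them, so the determinant is at least $\exp(-C/V)$.

By (4.8), $\langle\zeta,\phi\rangle=\langle h,\phi\rangle$. So the ratio of the densities of $y$ at $\Theta_j(y)$ and at $y$ is
$$\exp\{-\ell t\langle\zeta,\phi\rangle-\ell t^2\|\phi\|^2/2\}=\exp\{-\tau\langle h,\phi\rangle+o(1)\}.$$
Altogether,
$$p(u+\tau/\ell)\ge\sum_j\mathbb E\big[1_{\mathcal A_j}\exp\{-\tau\langle h,\phi\rangle-C/V+o(1)\}\big].$$
Let $n\to\infty$ and then $V\to\infty$. With (4.10) and negative $\tau$ this proves (a). With (4.11) it proves the lower bound in (b). Applying that bound to the pair $(u+\tau/\ell,-\tau)$ gives the upper bound.

*Step 4: proof of (c).* Take $E=\min\{J_c(u),J_{c'}(u')\}$. Since $c'$ is not a positive multiple of $c$, there is $e$ with $c\cdot e=1$ and $c'\cdot e\le0$.

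Suppose that on $\mathcal G(E)$ we have $c\cdot h_j>u$ and $c'\cdot h_{j'}>u'$ with $j,j'\in B^3$. By Step 1 these indices are close. Inequality (4.9) for $(c',u')$ with $t=-V^{-2}$ gives $\langle h,\phi\rangle\le C/V$. For a large fixed $V$ this contradicts (4.10).

So the probability in (c) is bounded by (4.7), whereas $p_{B,c}(u)+p_{B,c'}(u')=n^{-E+o(1)}$. ∎

We now compare the MLE with the Gaussian model. The argument is a quantitative form of the uniqueness argument in [4, Lemma 2.17].

**Lemma 4.6.** *Consider a regular design and a deterministic family of disjoint blocks. The indicators and independent Gaussian models on these blocks can be coupled so that, with probability tending to one, for all blocks of the family and all $c\in\mathcal C$,*
$$\max_{i\in B^4}\frac{c\cdot(x_i-P_i)}a-C\ell^{-4/3}\le Z_{B,c}\le\max_{i\in B^2}\frac{c\cdot(x_i-P_i)}a+C\ell^{-4/3}.$$

*Proof.* By [7, Theorem 4], there are independent uniform variables $U_i$ and, on the same space, independent Brownian bridges $\mathbb B_i$ such that
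$$\max_{j\le n}\sup_{0\le s\le1}\Big|\sum_{i\le j}\big(1\{U_i\le s\}-s-\mathbb B_i(s)\big)\Big|=O_P(\log^2n).$$
Take them independent of the design. Let $\delta_i$ indicate which of the consecutive intervals of lengths $P_{i1},\dots,P_{iK}$, starting at $0$, contains $U_i$. For $i\in B$, define $\delta_i^\pi$ in the same way from $\pi$, and let $\xi_i$ consist of the increments of $\mathbb B_i$ over the latter intervals. We work on the events of Lemma 4.2 and of Lemma 4.3(a) with $\omega=1$.

On a block put
$$\bar x_i=(x_i-P_l+\theta_l)/a,\qquad d=\bar x-z,\qquad\Gamma_{ik}=(L_{ik}/a-\widetilde L_{ik})/\pi_k .$$
By (2.3) and (4.4), $\Sigma\nabla\Gamma_i=-d_i+\nabla r_i$, where
$$a\,r_j=\sum_{l<i\le j}\big\{(\delta_i-P_i-\xi_i)+(P_i-\theta_i-P_l+\theta_l)+(x_i-\pi)\nabla L_{i+}\big\}.$$
On $B$, both $|P_i-\pi|$ and $|x_i-\pi|$ are at most $Cn^{-\beta}$. We bound the three sums simultaneously for all blocks.

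- Given the design, the vectors $\delta_i-P_i-\delta_i^\pi+\pi$ are independent, centred and bounded, with variances $O(n^{-\beta})$. Bernstein's inequality and the coupling bound the first sum by $O_P(RNa\,n^{-\beta/2}+\ell^2)$.
- By (4.1), the second sum is $O(R^4Na\,n^{-\beta})$.
- By summation by parts and monotonicity of $x$, the third sum is $O(Na\,n^{-\beta})$.

Hence $\max|r_j|\le Nn^{-\beta/3}$ with probability tending to one.

Put $H=Ar-\Gamma$ and $\Phi_i=H_i^\top\Sigma H_i$. Then $\nabla H_i=Ad_i$ and $0\le\Phi_i\le CN^2$. Also
$$\Phi_{i+1}-2\Phi_i+\Phi_{i-1}=2H_i\cdot(d_{i+1}-d_i)+d_{i+1}^\top Ad_{i+1}+d_i^\top Ad_i .$$
Conditions (2.2) for the two systems give $\Gamma_i\cdot(d_{i+1}-d_i)\le0$. Therefore
$$d_i^\top Ad_i\le\Phi_{i+1}-2\Phi_i+\Phi_{i-1}+C|r_i|\,|d_{i+1}-d_i| .$$
Multiply by the trapezoid that equals $1$ on $B^2$ and vanishes at the endpoints of $B^1$ and beyond, and sum by parts twice. Both $\bar x$ and $z$ are monotone and have total variation $O(R^2)$ on $B^1$. We obtain
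$$\sum_{i\in B^2}|d_i|^2\le\frac{CN^2}{RN}+CNn^{-\beta/3}R^2\le\frac{CN}R .$$
So any $\lceil NR^{-1/3}\rceil$ consecutive indices of $B^2$ include one with $|d_i|\le CR^{-1/3}$.

Let $c\ge0$ and $j\in B^3$, and choose such an $i$ among the $\lceil NR^{-1/3}\rceil$ indices following $j$. By monotonicity,
$$c\cdot(\bar x_i-\vartheta_i)\ge c\cdot h_j-CR^{-1/3},\qquad c\cdot h_i\ge c\cdot(\bar x_j-\vartheta_j)-CR^{-1/3}.$$
Here $i\in B^2$, and $i\in B^3$ if $j\in B^4$. For $c\le0$, choose $i$ to the left of $j$. Finally, $R^{-1/3}\le\ell^{-4/3}$, and $\bar x_i-\vartheta_i=(x_i-P_i)/a+O(R^2n^{-\beta})$ by (4.1). ∎

**Proof of Theorem 3.1.** We use independent blocks, as in [1, 6]. With the corollary in mind, we treat the observed design together with one further arbitrary regular design.

*Reduction to blocks.* By Lemma 4.4(a),(c), there is $u_0>0$ such that $p_{B,c}(u_0)\ge n^{-1/4}$ for all $c$ and all blocks in $(gn/2,g_1n]$. By Lemma 4.2, for every sufficiently small $g_0<g/2$, with probability tending to one,
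$$c\cdot(x_i-P_i)\le au_0/2\quad\text{for all }i\le2g_0n,\ c\in\mathcal C. \tag{4.12}$$
Fix such a $g_0$.

For $m=0,\dots,R-1$, partition the integers into intervals $B$ with endpoints in $mRN+R^2N\mathbb Z$. A given index belongs to a margin $B\setminus B^4$ for at most eight values of $m$. Averaging over $m$, we find a deterministic $m=m_n$ such that, with probability $1-O(1/R)$, none of the first maximizers defining the $Z_c$ in either design lies in a margin.

Let $\mathcal B$ consist of the blocks of this partition contained in $(g_0n,gn-N]$. There are $n^{1/3+o(1)}$ of them, and a positive fraction lie to the right of $gn/2$. So $\max_{B\in\mathcal B}Z_{B,c}>u_0$ with probability tending to one. At most two more blocks are needed to reach $gn+N$, and for these $p_{B,c}(u_0/2)\to0$. Lemma 4.6 and (4.12) now give, for each design,
$$Z_c=\max_{B\in\mathcal B}Z_{B,c}+o_P(1/\ell),\qquad c\in\mathcal C. \tag{4.13}$$

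Put
$$\bar Z_k=\max_{B\in\mathcal B}\max(Z_{B,c^k},Z_{B,-c^k}),\qquad\Lambda_k(u)=\sum_{B\in\mathcal B}\{p_{B,c^k}(u)+p_{B,-c^k}(u)\}.$$
The blocks are independent, and $p_{B,c}(u)\to0$ uniformly. By Bonferroni's inequalities and Lemma 4.5(c), for every $\mathcal K'\subset\mathcal K$ and levels $v_k$ in a compact subset of $(0,\infty)$,
$$\Pr(\bar Z_k\le v_k,\ k\in\mathcal K')=\exp\Big\{-(1+o(1))\sum_{k\in\mathcal K'}\Lambda_k(v_k)\Big\}. \tag{4.14}$$

*Part (i).* We have $\Lambda_k(u_0)\to\infty$, and by Lemma 4.4, $\Lambda_k(u_1)\to0$ for a large constant $u_1$. By continuity, $\Lambda_k(u_{nk})=1$ for some $u_{nk}\in[u_0,u_1]$. For fixed $\tau>0$, Lemma 4.5(a) gives
$$\Lambda_k(u_{nk}-\tau/\ell)\ge\mathrm e^{\kappa\tau+o(1)},\qquad\Lambda_k(u_{nk}+\tau/\ell)\le\mathrm e^{-\kappa\tau+o(1)}.$$
Combine this with (4.2), (4.13) and (4.14). Large values of $\tau$ show that $\ell(M_{nk}/a-u_{nk})$ is tight. Small values of $\tau$ show that
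$$b_{nk}/a=u_{nk}+o(1/\ell). \tag{4.15}$$
This proves (i).

*Part (ii).* Let $I_*=\min_{[g_0,g]}I_{c^k}$. By Lemma 4.4(c),(d),
$$\Lambda_k(u)=n^{1/3-u^3I_*+o(1)},$$
so $u_{nk}\to(3I_*)^{-1/3}$. By (4.15) this limit does not change when $g_0$ is decreased. Hence $I_*=\inf_{(0,g]}I_{c^k}$, which gives the limit of $b_{nk}/a_n$.

Every block of $\mathcal B$ has $J_{B,\pm c^k}(u_{nk})\ge1/3-o(1)$. For fixed $\eta>0$, the terms with $J(u_{nk})>1/3+\eta$ contribute at most $n^{-\eta+o(1)}$ to $\Lambda_k(u_{nk}+O(1/\ell))$. Apply Lemma 4.5(b) with $\tau=su_{nk}$ to the remaining terms, and let $\eta\to0$. This gives
$$\Lambda_k\big(u_{nk}(1+s/\ell)\big)\to\mathrm e^{-s},\qquad s\in\mathbb R .$$
By (4.13)–(4.15), in each of the two designs the variables
$$\log n\,\Big(\frac{a\max(Z_{c^k},Z_{-c^k})}{b_{nk}}-1\Big),\qquad k\in\mathcal K, \tag{4.16}$$
converge jointly to independent standard Gumbel variables. Together with (4.2), this proves (ii). ∎

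**Proof of Corollary 3.1.** Choose $\beta<\sigma/6$. Lemma 4.2, applied with larger values of $g_1,g_2,g_3$, gives $x_i-\theta_i=O_P(a)$ uniformly for $i\le g_3n+\lceil n^{5/6}\rceil$. By the Hölder condition,
$$\max_{i\le g_3n}n\,|\nabla(P_i^*-\theta_i)|=O_P(n^{1/6}a+n^{-\sigma/6})=o_P(n^{-\beta}).$$
Thus $(P^*,\nu)$ satisfies (4.1) with probability tending to one.

The convergence of (4.16) holds for every deterministic sequence of designs satisfying (4.1), always with the constants $b_{nk}$ of the observed design. It is therefore uniform over such designs. So it holds in probability for the bootstrap distribution, and
$$\log n\,\big(q_{nk}(\alpha_k)/b_{nk}-1\big)\to-\log(-\log\alpha_k)\quad\text{in probability}.$$
Theorem 3.1(ii) and Slutsky's lemma complete the proof. ∎

## Appendix A. A bound on the number of runs

The following lemma concerns the Gaussian model, and its proof uses only Lemma 4.3. It is essential for Lemma 4.5 that the constant does not depend on $S$.

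**Lemma A.1.** *For each $\omega>0$ there is $C_\omega$ with the following property. For every fixed $S\ge1$ and all large $n$, with probability at least $1-n^{-\omega}$, each window $W_j^S$, $j\in B^3$, contains at most $C_\omega\ell$ runs of $z$.*

*Proof.* Each of these windows is contained in one of $O(R^2)$ windows $W=W_j^{S+1}$. So it suffices to treat one such $W$ with exceptional probability $O(n^{-\omega-1})$. Let $\mathcal N$ be the number of runs contained in $W$. Let $M$ be multiplication by $1_W$, which is an orthogonal projection.

The map $y\mapsto Mh$ is $1$-Lipschitz, so $y\mapsto y+\frac12Mh$ is injective. On a cell its Jacobian is
$$\det(\mathrm{Id}+\tfrac12MQ)=\det(\mathrm{Id}+\tfrac12MQM)\ge(3/2)^{\mathcal N},$$
because $MQM$ is positive semidefinite and fixes the indicator of each run contained in $W$. Changing variables gives
$$\mathbb E\Big[(3/2)^{\mathcal N}\exp\big\{-\ell\big(\tfrac12\langle\zeta,Mh\rangle+\tfrac18\|Mh\|^2\big)\big\}\Big]\le1. \tag{A.1}$$

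Put $E=\omega+2$. Let $\mathcal V$ be the set of sequences supported in $W$ with $\|v\|^2\le2E$ and total variation at most $C'S$. By Lemma 4.3(a),(c) and monotonicity of $z$, for a suitable $C'$ we have $Mh\in\mathcal V$ outside an event of probability $O(n^{-\omega-1})$.

The function $\sup_{v\in\mathcal V}\langle\zeta,v\rangle$ is $\sqrt{2E}$-Lipschitz in $\zeta$. By summation by parts and Kolmogorov's inequality, its median is $O(S^{3/2}\ell^{-1/2})=o(1)$. So it exceeds $2E$ with probability at most $n^{-E+o(1)}$.

Outside these exceptional events, the exponential in (A.1) is at least $\exp(-2E\ell)$. Markov's inequality gives
$$\Pr(\mathcal N>C_\omega\ell)\le O(n^{-\omega-1})+\exp\{\ell(2E-C_\omega\log\tfrac32)\}.$$
Take $C_\omega=3E/\log\frac32$. ∎
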